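# Minimax Estimation of Heterogeneous Quantile Treatment Effects from Repeated Measurements with High-Dimensional Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal studies record many visits per patient, yet the error bound of the orthogonal quantile random forest counts only the patients. We show that every visit counts when the treatment noise is sequentially mean zero, however the outcome errors depend on one another. With $n$ subjects, $m$ visits each, $d$ effect modifiers and a $k$-sparse treatment model among $p_w$ well-conditioned confounders, the pointwise minimax rate in high dimensions is
$$(nm)^{-1/(2+d)}+n^{-1/d}+\left(\frac{k\log p_w}{nm}\right)^{(4+d)/(2+d)^2}.$$
A polynomial-time estimator attains this rate with no outcome model and no moment or density condition on the response. It chooses the quantile level of the score visit by visit so as to balance the confounders. We also find the minimax rates when the confounders evolve arbitrarily and when each subject has a separate treatment model. In all three cases we prove asymptotic normality, with a closed-form variance estimator, throughout the range where the first term dominates.

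**Keywords:** Causal Inference; Defensive Forecasting; Heterogeneous Quantile Treatment Effect; Longitudinal Data; Minimax Rate.

## 1 Introduction

Decisions about dosing depend on how a treatment effect varies between patients, and the data that inform them are often longitudinal. A patient is seen repeatedly, each dose is chosen in the light of many clinical variables, and the response may be heavy-tailed. We ask how accurately the effect can be estimated in this setting, and what each additional visit is worth.

Our starting point is the orthogonal quantile random forest (OQRF) of Qiu et al. (2025). For $d$ effect modifiers and subsample size $s$, their Theorem 3.2 states that
$$\mathbb E\|\hat\theta(x_0)-\theta^\star(x_0)\|=O\big(s^{-1/(2\omega d)}+\sqrt{s/n}\big),\tag{1}$$
and their Theorem 3.3 gives asymptotic normality. The best choice of $s$ yields $n^{-1/(2+2\omega d)}$, where $\omega>7$ under the forest specification of Oprescu et al. (2019). This leaves three gaps. First, the bound does not improve with the number of visits. Second, a high-dimensional outcome regression must be specified and estimated. Third, there is no lower bound. The first two gaps are linked. When the errors of a subject are arbitrarily dependent, extra visits need not improve the outcome regression, whose error enters the bias of an orthogonal score.

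Other forest results rest on independent observations and on estimates of both nuisance functions (Oprescu et al., 2019; Chen et al., 2025). The recent Huber forest of Qiu et al. (2026) has the bias exponent in (1) and assumes $k^2\log p_w=o(\sqrt{n/s})$ at sparsity $k$. The orthogonal quantile score of Belloni et al. (2019) and the varying-coefficient inference of Dai and Kolar (2021) also use a sparse outcome model.

For a constant effect and independent observations, a sparse treatment model alone can support inference (Zhu and Bradic, 2018; Bradic et al., 2022; Shah and Bühlmann, 2023). We build on this idea. In the same independent setting, Gu et al. (2026) improve on the product of nuisance errors by adversarial estimation. Such corrections are fitted to a whole sample at once. If today's dose affects tomorrow's confounders, a correction fitted in this way depends on the treatment noise that it multiplies.

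In longitudinal work, estimating equations based on sequentially centred treatments go back to Robins (1994); see also Boruvka et al. (2018). Semenova et al. (2023) treat high-dimensional panels under weak dependence. Deshpande et al. (2023) debias the Lasso online when the outcome errors are martingale differences. Cai and Yuan (2011) found a transition between sparse and dense sampling for functional data, and the first two terms of our rate show a similar transition.

We make three contributions.

1. We propose a sequentially balanced quantile score. Its error is governed by the number of visits, under arbitrary dependence of the errors and with feedback from past doses.
2. We determine the minimax rate in the numbers of subjects, visits and relevant confounders, for three nested treatment models.
3. We prove asymptotic normality with standard errors arbitrarily close to order $(nm)^{-1/(2+d)}$.

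The balancing rule is a form of defensive forecasting (Vovk et al., 2005), with the multiplicative weights of Cesa-Bianchi et al. (2007). Related devices appear in balancing games (Spencer, 1977) and in the online adjustment of quantile levels (Gibbs and Candès, 2021). The lower bounds localize the sparse mixture of Cai and Guo (2017). To our knowledge, the rates and this use of sequential balancing are new.

Section 2 describes the model and the estimator, Section 3 states the theory, and Section 4 discusses its limits. All proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Model

We observe $3n$ independent and identically distributed subjects. Subject $i$ has modifiers $X_i\in[0,1]^d$ and at least $m$ visits, of which we use the first $m$. Visit $j$ yields confounders $W_{ij}\in\mathbb R^{p_w}$, treatments $T_{ij}\in\mathbb R^{p_t}$ and a response $Y_{ij}$, with
$$Y_{ij}=\theta^\star(X_i)^\top T_{ij}+V_{ij},\qquad T_{ij}=L_i^\top W_{ij}+e_{ij}.\tag{2}$$
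Here $V_{ij}$ is the response that would be seen without treatment at this visit. The location-shift model of Qiu et al. (2025) is the case $V_{ij}=\beta^\star(X_i)^\top W_{ij}+\varepsilon_{ij}$ and $L_i=L^\star(X_i)$. There, $\theta^\star$ is the effect on every conditional quantile.

The target is $\theta_0=\theta^\star(x_0)$ at a given point $x_0\in[0,1]^d$. The dimensions $d$ and $p_t$ are fixed, while $m$, $p_w$ and the sparsity $k\ge1$ may depend on $n$. Put
$$N=nm,\qquad \kappa=k\log(2p_wN).$$

Fix $K\ge1$. A vector $\xi$ is *$K$-sub-Gaussian* if $\mathbb E\exp\{(a^\top\xi)^2/K^2\}\le2$ for all unit vectors $a$. Let $\mathcal H_{ij}$ be generated by $X_i$, $L_i$, the earlier visits of subject $i$, and $(W_{ij},V_{ij})$.

**Assumption 1 (Treatment noise).** Given $\mathcal H_{ij}$, the vector $e_{ij}$ has mean zero, is $K$-sub-Gaussian, and has covariance $\Sigma_{ij}\succeq I/K$.

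**Assumption 2 (Scale).** Given $(X_i,L_i)$, we have $P(|V_{ij}|\le K)\ge1/K$, and $\mathbb E(a^\top W_{ij})^2\le K$ for all $2k$-sparse unit vectors $a$.

**Assumption 3 (Modifiers).** $P(\|X_i-x_0\|\le r)\ge r^d/K$ for $0<r\le1$. The function $\theta^\star$ is $K$-Lipschitz and bounded in norm by $K$.

We study three nested models, each of which includes Assumptions 1–3.

- **Model A (subject-specific rules).** Each column of $L_i$ is $k$-sparse with norm at most $K$. The coefficients and their supports may differ freely between subjects.
- **Model B (smooth rule).** In addition, $L_i=L^\star(X_i)$, where the columns of $L^\star$ are $K$-Lipschitz.
- **Model C (smooth rule, well-conditioned design).** In addition, given $X_i$ and the earlier visits, $W_{ij}$ is $K$-sub-Gaussian with second-moment matrix at least $I/K$.

The only restriction on $V_{ij}$ beyond Assumption 1 is the probability bound in Assumption 2. Thus $\beta^\star$ may be dense or discontinuous, the outcome may be nonlinear in $W_{ij}$, and past doses may carry over. The errors may be Cauchy, discrete or perfectly dependent. Models A and B also allow confounders that are time-invariant, collinear or driven by past doses.

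For $m=1$, the mean-zero part of Assumption 1 is the exogeneity condition of Oprescu et al. (2019). For general $m$, Assumption 1 holds when the treatment noise is drawn afresh at each visit. It is stronger than the uncorrelatedness stated by Qiu et al. (2025), and some strengthening is unavoidable here. If $e_{ij}$ were an uncorrelated function of $W_{ij}$, then $V_{ij}$ could absorb any multiple of $T_{ij}$. Without the conditioning on earlier visits, all visits could be copies of the first. If only contemporaneous exogeneity is credible, our results apply with $m=1$.

### 2.2 Heterogeneous Quantile Treatment Estimation

Fix a bandwidth $h>0$, and let $F(u)=\Phi(u/h)$ and $f=F'$, where $\Phi$ is the standard normal distribution function. The convolution-smoothed check loss $\rho_{\tau h}$ (Fernandes et al., 2021) has derivative
$$\varphi_\tau(u)=\tau-1+F(u).$$
The bandwidth need not shrink, because $\mathbb E\{\varphi_\tau(V_{ij})e_{ij}\mid\mathcal H_{ij}\}=0$ for every $h$ and $\tau$.

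**Step 0 (Localization).** Split the subjects into folds $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $n$. In each of $\mathcal D_1$ and $\mathcal D_2$, select the $\nu$ subjects nearest to $x_0$, breaking ties by index. Divide them by index into $G$ bags of equal size, with $G=\nu$ in Model A. List the $M=\nu m$ selected visits of a fold subject by subject, in time order, and index them by $t$. Write $\mathbb P_M$ for the average over this list.

**Step 1 (Treatment residuals).** Fit each treatment coordinate as follows, and call the residual vectors $\hat e_t$.

In Models A and B, use least squares within each bag over the finite set $\mathcal L$. This is the set of $k$-sparse vectors whose entries lie in $[-K,K]$ and are multiples of $1/(p_wN)$.

In Model C, put
$$\delta=(\kappa/N)^{1/(2+d)}+n^{-1/d}.$$
Use the $\min(n,\lceil n\delta^d\rceil)$ subjects of $\mathcal D_0$ nearest to $x_0$. Minimize their mean squared error plus $2\lambda_0\|\ell\|_1$, where $\lambda_0=C_0\delta/\sqrt k$ and $C_0$ is a large constant depending on $K$.

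**Step 2 (Pilot).** On $\mathcal D_1$, for any fixed $\tau\in(0,1)$, compute
$$\tilde\theta\in\mathop{\arg\min}_{\|\vartheta\|\le K}\ \mathbb P_M\,\rho_{\tau h}(Y_t-\vartheta^\top\hat e_t).$$

**Step 3 (Balanced update).** On $\mathcal D_2$, let $\tilde V_t=Y_t-\tilde\theta^\top T_t$ and $Z_t=\varphi_{\tau_t}(\tilde V_t)$, with the levels $\tau_t$ of Section 2.3. Set
$$\hat\theta=\tilde\theta+\hat A^{-1}\,\mathbb P_M(Z_t\hat e_t),\qquad \hat A=\mathbb P_M\{f(\tilde V_t)\hat e_t\hat e_t^\top\}.\tag{3}$$
If $\hat A$ is singular, take $\hat\theta=\tilde\theta$. Finally, project $\hat\theta$ onto the ball of radius $K+1$.

### 2.3 Sequential Choice of the Quantile Level

The score in (3) splits as
$$\mathbb P_M(Z_te_t)+\mathbb P_M\{Z_t(\hat e_t-e_t)\}.$$
The first part has a martingale structure if $\tau_t$ is chosen without looking at the current or later doses. The second part is small if the $Z_t$ are nearly orthogonal to the possible first-stage errors. The following rule achieves both.

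In Models A and B, let $\mathcal A=\{\ell-\ell':\ell,\ell'\in\mathcal L\}$. In Model C, let $\mathcal A$ consist of the $2p_w$ signed coordinate vectors multiplied by $\lambda=\{G\kappa/(kM)\}^{1/2}$. Write $[x]$ for $x$ clipped to the interval $[-1/2,1/2]$.

At the start of each bag, give every $a\in\mathcal A$ the weight $w(a)=1$. At visit $t$:

**Step (i).** Compute $\Gamma_t=\sum_{a\in\mathcal A}w(a)[a^\top W_t]$.

**Step (ii).** Set $\tau_t=0$ if $\Gamma_t>0$, and $\tau_t=1$ otherwise.

**Step (iii).** Compute $Z_t$, and multiply each $w(a)$ by $1+Z_t[a^\top W_t]$.

The level affects the centring of the score but not its slope, so the information about $\theta_0$ in the slope is retained. In Model C this pass takes $O(Mp_w)$ operations, and Steps 1 and 2 are convex programs.

### 2.4 Variance Estimation

For a unit vector $a\in\mathbb R^{p_t}$, define
$$\hat\sigma^2(a)=M^{-1}a^\top\hat A^{-1}\hat\Omega\hat A^{-1}a,\qquad \hat\Omega=\mathbb P_M(Z_t^2\hat e_t\hat e_t^\top).$$
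No within-subject covariance terms are needed, because the leading term of the score is a martingale.

## 3 Theoretical Properties

Unless stated otherwise, the constants $c,C>0$ depend only on $K,d,p_t,h$ and $C_0$. Define the nuisance term
$$\zeta=G\kappa/M\quad\text{in Models A and B},\qquad \zeta=\delta^2+\delta\sqrt{G\kappa/M}\quad\text{in Model C}.$$

**Theorem 3.1 (Error Bound).** *In each model there is an event $\mathcal E$ with $P(\mathcal E)\ge1-2e^{-c\nu}$ such that*
$$\mathbb E\big(\|\hat\theta-\theta_0\|1_{\mathcal E}\big)\le C\left\{(\nu/n)^{1/d}+(\nu m)^{-1/2}+\zeta\right\}.$$
*The same bound holds without the indicator after adding $Ce^{-c\nu}$.*

The number $\nu$ plays the role of $n/s$ in (1). The variance term is smaller by the factor $\sqrt m$, and no outcome-regression error appears. To optimize the bound, put
$$r_n=\min\left\{1,\ N^{-1/(2+d)}+n^{-1/d}+\xi_n\right\},$$
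with $\xi_n$ as follows.

| Model | $\xi_n$ | Range in which $\xi_n\le N^{-1/(2+d)}$ |
|---|---|---|
| A | $\kappa/m$ | $\kappa\le mN^{-1/(2+d)}$ |
| B | $(\kappa/N)^{1/(1+d)}$ | $\kappa\le N^{1/(2+d)}$ |
| C | $(\kappa/N)^{(4+d)/(2+d)^2}$ | $\kappa\le N^{2/(4+d)}$ |

**Theorem 3.2 (Minimax Rate).**

*(i) Take $\nu=\min\{n,\lceil nr_n^d\rceil+\nu_1\}$, with $G=1$ in Models B and C. For every $\epsilon>0$ there are constants $\nu_1$ and $C_\epsilon$ such that, uniformly over the model,*
$$P(\|\hat\theta-\theta_0\|>C_\epsilon r_n)\le\epsilon.$$
*With $\nu_1=\lceil C\log n\rceil$ instead,*
$$\mathbb E\|\hat\theta-\theta_0\|\le C\{r_n+(\log n/n)^{1/d}\}.$$

*(ii) Let $K$ exceed a constant depending on $d$ and $p_t$. Suppose $p_w-1\ge\max(k^3,N^\eta)$ for a fixed $\eta>0$, and in Model A suppose also $p_w-1\ge(nk^2)^{3/2}$. There is $c_\eta>0$ such that, for all large $n$, every estimator $\check\theta$ satisfies*
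$$\sup_{P\in\text{model}}P(\|\check\theta-\theta_0\|\ge c_\eta r_n)\ge1/3.$$

Under the conditions of (ii) we have $\kappa\asymp k\log p_w$, so the two bounds match with no logarithmic gap in probability. They also match in expectation whenever $m\le n^{2/d-\epsilon}$ for some $\epsilon>0$.

For $m=1$ and $\kappa\le n^{2/(4+d)}$, Model C gives the rate $n^{-1/(2+d)}$, against $n^{-1/(2+2\omega d)}$ in (1). Further visits improve both the rate and the admissible sparsity as if they came from new subjects. The gain stops at $n^{-1/d}$, the distance from $x_0$ to the nearest subject.

The lower bounds use Gaussian errors that are independent across visits. Hence arbitrary dependence, feedback and heavy tails cost nothing in rate. Model A shows a further benefit of repeated measurements: with enough visits, the treatment rule needs no smoothness across subjects.

**Theorem 3.3 (Asymptotic Normality).** *Suppose $G\to\infty$ and $\sqrt M\{(\nu/n)^{1/d}+\zeta\}\to0$. Along every sequence of laws in the model, and for every unit vector $a$,*
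$$\frac{a^\top(\hat\theta-\theta_0)}{\hat\sigma(a)}\overset{d}{\longrightarrow}\mathcal N(0,1),\qquad P\{c\le M\hat\sigma^2(a)\le C\}\to1.$$
*If $n^{-1/d}+\xi_n=o(N^{-1/(2+d)})$, then $\nu$ and $G$ can be chosen to meet these conditions with $M^{-1/2}$ exceeding $N^{-1/(2+d)}$ by an arbitrarily slowly diverging factor.*

The Wald intervals $a^\top\hat\theta\pm z_{1-\alpha/2}\hat\sigma(a)$ therefore have asymptotic coverage $1-\alpha$ uniformly over each model. By Theorem 3.2(ii), the range cannot be enlarged in order. If $n^{-1/d}+\xi_n$ is of larger order than $N^{-1/(2+d)}$, no estimator attains the latter rate.

## 4 Discussion

Sequential balancing removes the outcome regression from the estimation of heterogeneous quantile treatment effects. This allows the number of visits to replace the number of subjects in the error bound, and it leads to matching upper and lower bounds in three treatment models.

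The results have limits. They require Assumption 1 and, like OQRF, a treatment that shifts the location of the response. The assumptions of Qiu et al. (2025) are listed in a supplement that we have not consulted, so our comparisons refer to the model and theorems in their main text.

The lower bound for $\xi_n$ in Model C uses an outcome coefficient that is sparse but steep. If $\beta^\star$ is known to be sparse and Lipschitz, a faster rate may be possible when $\kappa\gg N^{2/(4+d)}$. The first two terms of $r_n$ are unavoidable even when $\beta^\star=0$.

The tuning uses $k$ and $K$, and in Models A and B the computation is exponential in $k$. Switching between the levels zero and one can inflate the variance by a constant factor, which we have not optimized. We report no numerical study.

## Supplementary Materials

### S1 Conventions

Put $b=(\nu/n)^{1/d}$, and note that $b\ge1/N$. For visit $t$ of subject $i$, write
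$$\theta_t=\theta^\star(X_i),\qquad g_t=L_i^\top W_t,\qquad \Delta_t=\hat e_t-e_t.$$
In either of the folds $\mathcal D_1$ and $\mathcal D_2$, let
$$D^2=\mathbb P_M\|\Delta_t\|^2,\qquad s_e^2=\mathbb P_M\|e_t\|^2.$$
The functions $\varphi_\tau$, $f$ and $f'$ are bounded, and $f$ is bounded below on compact sets. Assumption 2 gives $\mathbb E(\|g_t\|^2\mid X_i,L_i)\le C$.

*Martingales.* Selection depends only on the modifiers, and given the modifiers the subjects are independent. Let $\mathcal F_t$ be generated by all modifiers, the other two folds, the earlier subjects in the list, and $\mathcal H_{ij}$. Then Assumption 1 holds with $\mathcal F_t$ in place of $\mathcal H_{ij}$. The level $\tau_t$ is $\mathcal F_t$-measurable, since it depends only on $\tilde\theta$, $W_t$ and earlier visits in the bag. We repeatedly use the fact that an average of $M$ martingale differences with bounded second moments has mean square at most $C/M$.

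*Distances.* Let $\hat b\le\sqrt d$ be the largest distance from $x_0$ among the selected subjects of a fold. The binomial Chernoff bound gives $P(\hat b>r)\le e^{-nr^d/(8K)}$ when $2K\nu/n\le r^d\le1$. Hence
$$\mathbb E\hat b^4\le Cb^4.\tag{4}$$

*Regular visits.* Choose $K_1$ so that $P(\|g_t\|>K_1\mid X_i,L_i)\le1/(2K)$. Call a visit *regular* if $|V_t|\le K$ and $\|g_t\|\le K_1$. Given the modifiers, each visit is regular with probability at least $1/(2K)$.

For $l=1,2$, let $\mathcal E_l$ be the event that at least $M/(4K)$ of the selected visits in $\mathcal D_l$ are regular. Hoeffding's inequality, applied to the $\nu$ independent subject-level fractions, gives $P(\mathcal E_l^c)\le e^{-c\nu}$. We take $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

### S2 Balance and the First Stage

**Lemma S1.** *For any data, any bag and any $a\in\mathcal A$, with sums over the bag,*
$$\Big|\sum_tZ_ta^\top W_t\Big|\le\log|\mathcal A|+2\sum_t(a^\top W_t)^2.$$

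*Proof.* We have $Z_t\in(-1,0)$ when $\Gamma_t>0$, and $Z_t\in(0,1)$ otherwise. The weights therefore stay positive, and their sum changes at visit $t$ by $Z_t\Gamma_t\le0$. So every final weight is at most $|\mathcal A|$.

Now $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $|x-[x]|\le x^2/2$ for all $x$. It follows that $\log(1+Z_t[x])\ge Z_tx-2x^2$. Put $x=a^\top W_t$, sum over $t$, and use $\mathcal A=-\mathcal A$. ∎

In the next two lemmas we treat one treatment coordinate at a time.

**Lemma S2.** *In Model C, let $\tilde\ell$ be the Lasso estimate, let $\ell(x)$ be the corresponding column of $L^\star(x)$, and put $\hat a=\tilde\ell-\ell(x_0)$. If $\delta\le c$, there is an event $\mathcal E_0$ determined by $\mathcal D_0$ such that $P(\mathcal E_0^c)\le C/N$ and*
$$\mathbb E\big\{(\|\hat a\|^2+\|\hat a\|_1^2/k)1_{\mathcal E_0}\big\}\le C\delta^2.$$

*Proof.* The Lasso uses $M_0\ge N\delta^d\ge\kappa/\delta^2$ visits. Let $\hat H$ be their average of $W_tW_t^\top$. Let $\bar H\succeq I/K$ be the average of the conditional second-moment matrices given the modifiers and earlier visits.

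The variables $e_tW_{tl}$ are conditionally sub-exponential martingale differences. So are the centred $(a^\top W_t)^2$ for unit $a$. Apply the martingale Bernstein inequality with a union bound over the coordinates $l$, and over $1/4$-nets of the $2k$-sparse unit vectors. The nets have at most $(9p_w)^{2k}$ points in total. Outside an event of probability $C/N$, we obtain
$$\Big\|M_0^{-1}\sum_te_tW_t\Big\|_\infty\le\lambda_0/2,$$
and every principal submatrix of $\hat H-\bar H$ of order at most $2k$ has operator norm at most $1/(100K)$. This defines $\mathcal E_0$.

Split a vector $a$ into blocks of $k$ coordinates in decreasing order of magnitude. The block norms sum to at most $\|a\|+\|a\|_1/\sqrt k$. Therefore, on $\mathcal E_0$,
$$a^\top\hat Ha\ge\frac{\|a\|^2}{K}-\frac{(\|a\|+\|a\|_1/\sqrt k)^2}{100K}.\tag{5}$$

Let $q_t=\{\ell(X_i)-\ell(x_0)\}^\top W_t$, let $\bar q^2$ be the average of $q_t^2$, and put $\bar\lambda=\lambda_0\sqrt k=C_0\delta$. Comparing the Lasso objective at $\tilde\ell$ and at the $k$-sparse vector $\ell(x_0)$ gives
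$$\tfrac12\hat a^\top\hat H\hat a+\lambda_0\|\hat a\|_1\le2\bar q^2+4\bar\lambda\|\hat a\|.$$
In particular, $\|\hat a\|_1/\sqrt k\le2\bar q^2/\bar\lambda+4\|\hat a\|$. Substituting both bounds in (5) yields
$$\frac{\|\hat a\|^2}{2K}\le4\bar q^2+8\bar\lambda\|\hat a\|+\frac{\bar q^4}{\bar\lambda^2}.$$
Hence $\|\hat a\|+\|\hat a\|_1/\sqrt k\le C(\bar\lambda+\bar q^2/\bar\lambda)$. Finally, $\lceil n\delta^d\rceil\le2n\delta^d$, so (4) and sub-Gaussianity give $\mathbb E\bar q^4\le C\delta^4$. ∎

The error $\|\hat\theta-\theta_0\|$ is at most $2K+1$. In Model C we may therefore assume $\delta\le c$, since otherwise Theorem 3.1 is trivial. We may also discard $\mathcal E_0^c$ for each treatment coordinate, at a cost of $C/N\le Cb$. In that model, all expectations below are restricted to the intersection of these events.

**Lemma S3.** *In both folds, $\mathbb ED^2\le C(b+\zeta)$. In $\mathcal D_2$, the imbalance $B=\|\mathbb P_M(Z_t\Delta_t)\|$ satisfies $\mathbb EB\le C(b+\zeta)$.*

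*Proof. Models A and B.* Fix a bag. Let $\ell$ be the relevant column of $L_i$ in Model A, or of $L^\star(x_0)$ in Model B. Round its entries toward zero to obtain $\ell^\circ\in\mathcal L$ with $\|\ell-\ell^\circ\|\le1/N$. Put $q_t=g_t-\ell^{\circ\top}W_t$. Assumption 2 and (4) give $\mathbb E\,\mathbb P_Mq_t^2\le Cb^2$.

Let $\hat\ell$ be the least squares fit, and put $\hat a=\hat\ell-\ell^\circ\in\mathcal A$. Then $\Delta_t=q_t-\hat a^\top W_t$. Write $Q(a)=\sum_t(a^\top W_t)^2$, with sums over the bag. Optimality of $\hat\ell$ gives $Q(\hat a)\le2\sum_t(e_t+q_t)\hat a^\top W_t$, and so
$$\tfrac14Q(\hat a)\le\max_{a\in\mathcal A}U(a)+2\sum_tq_t^2,\qquad U(a)=2\sum_te_ta^\top W_t-\tfrac14Q(a).$$
By Assumption 1, $\mathbb E(e^{ue_t}\mid\mathcal F_t)\le e^{Cu^2}$ for every $\mathcal F_t$-measurable $u$. Successive conditioning shows that $\mathbb Ee^{cU(a)}\le1$ for a small constant $c$. By Jensen's inequality,
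$$\mathbb E\max_aU(a)\le c^{-1}\log|\mathcal A|\le C\kappa.$$
Thus $\mathbb EQ(\hat a)\le C\kappa+8\,\mathbb E\sum_tq_t^2$.

Lemma S1 holds for all $a\in\mathcal A$ at once, and in particular for $\hat a$. Hence
$$\Big|\sum_tZ_t\Delta_t\Big|\le\sum_t|q_t|+C\kappa+2Q(\hat a).$$
Sum over the $G$ bags and divide by $M$ to obtain both claims.

*Model C.* Now $\Delta_t=q_t-\hat a^\top W_t$, with $q_t$ and $\hat a$ as in Lemma S2, and $\hat a$ is independent of $\mathcal D_1$ and $\mathcal D_2$. Hence $\mathbb ED^2\le C(b^2+\delta^2)$.

Apply Lemma S1 in every bag, using $\log|\mathcal A|\le\kappa/k$. For each coordinate $l$,
$$|\mathbb P_M(Z_tW_{tl})|\le\frac{G\kappa}{kM\lambda}+2\lambda\,\mathbb P_MW_{tl}^2=\lambda(1+2\,\mathbb P_MW_{tl}^2).$$
Therefore $\mathbb EB\le Cb+C\lambda\,\mathbb E\|\hat a\|_1\le C(b+\delta\sqrt{G\kappa/M})$. ∎

### S3 The Pilot

Put $\tilde r=\|\tilde\theta-\theta_0\|\le2K$ and $\varrho=b+\zeta+1/M$.

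**Lemma S4.** $\mathbb E(\tilde r^21_{\mathcal E_1})\le C\varrho$.

*Proof.* Work in $\mathcal D_1$. Let $V_t'=V_t+\theta_t^\top g_t$. This variable is $\mathcal F_t$-measurable and is bounded at regular visits, and $Y_t=V_t'+\theta_t^\top e_t$. Define
$$\Psi(\vartheta)=\mathbb P_M\{\varphi_\tau(Y_t-\vartheta^\top\hat e_t)\hat e_t\},\qquad \Psi^\circ(\vartheta)=\mathbb P_M\{\varphi_\tau(V_t'-(\vartheta-\theta_0)^\top e_t)e_t\}.$$
Since $\varphi_\tau$ is bounded and Lipschitz,
$$\sup_{\|\vartheta\|\le K}\|\Psi(\vartheta)-\Psi^\circ(\vartheta)\|\le C\{(1+s_e)D+\hat bs_e^2\}.\tag{6}$$

Choose $K_2$ so that $\mathbb E\{e_te_t^\top1(\|e_t\|\le K_2)\mid\mathcal F_t\}\succeq I/(2K)$, and let
$$H=\mathbb P_M\{e_te_t^\top1(t\text{ regular},\ \|e_t\|\le K_2)\}.$$
On $\mathcal E_1$, the average of the conditional means of these summands is at least $I/(8K^2)$. By Chebyshev's inequality for martingales, we have $H\succeq cI$ and $s_e\le C$ on $\mathcal E_1$, apart from an event of probability $C/M$.

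Let $v=\tilde\theta-\theta_0$. The function $\varphi_\tau$ is increasing, with slope bounded below on compact sets. Hence
$$v^\top\{\Psi^\circ(\theta_0)-\Psi^\circ(\tilde\theta)\}\ge c\,v^\top Hv.$$
The first-order condition for $\tilde\theta$ gives $v^\top\Psi(\tilde\theta)\ge0$. Together with (6), these inequalities show that, on $\mathcal E_1$ and off the exceptional event,
$$\tilde r\le C\{\|\Psi^\circ(\theta_0)\|+D+\hat b\}.$$
The vector $\Psi^\circ(\theta_0)$ is a martingale average, so its mean square is at most $C/M$. Apply Lemma S3 and (4), and use $\tilde r\le2K$ on the exceptional event. ∎

### S4 Proof of Theorem 3.1

Work in $\mathcal D_2$. Let $\mathbb E'$ denote expectation given $\mathcal D_0$, $\mathcal D_1$ and all modifiers. Put $Z_t^\circ=\varphi_{\tau_t}(V_t)$, which is $\mathcal F_t$-measurable, and define
$$S=\mathbb P_M(Z_t^\circ e_t),\qquad A=\mathbb P_M\{f(V_t)\Sigma_t\},$$
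$$A_1=\mathbb P_M\{f(V_t)e_tT_t^\top\},\qquad A_2=\mathbb P_M\{f(\tilde V_t)e_te_t^\top\}.$$
Both $S$ and $A_1-A$ are martingale averages. Also $\tilde V_t-V_t=(\theta_t-\tilde\theta)^\top T_t$, and $f$ is Lipschitz. Consequently,
$$\mathbb E'\|S\|^2+\mathbb E'\|A_1-A\|^2\le C/M,\qquad \mathbb E'\|A_2-A\|^2\le C(1/M+\hat b^2+\tilde r^2).\tag{7}$$
Using $\hat e_t=e_t+\Delta_t$ and $(x+y)^2\ge x^2/2-y^2$, we also have
$$\|\hat A-A_2\|\le C(s_eD+D^2),\qquad \hat A\succeq\tfrac12A_2-CD^2I.\tag{8}$$

*Invertibility.* On $\mathcal E_2$ we have $A\succeq4c_1I$ for a constant $c_1>0$. By (8), $\hat A\succeq c_1I$ on $\mathcal E_2$ unless $\|A_2-A\|>c_1$ or $CD^2>c_1/2$. Markov's inequality, (7) and Lemmas S3 and S4 give
$$P(\mathcal E\cap\{\hat A\not\succeq c_1I\})\le C\varrho.\tag{9}$$

*Expansion.* Replace $\theta_t$ by $\theta_0$ in $\tilde V_t$, and then apply Taylor's theorem. This gives
$$\big|Z_t-Z_t^\circ-f(V_t)T_t^\top(\theta_0-\tilde\theta)\big|\le C(\hat b\|T_t\|+\tilde r^2\|T_t\|^2).$$
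When $\hat A$ is invertible, the estimator (3) before projection therefore satisfies
$$\hat A(\hat\theta-\theta_0)=S+R,\tag{10}$$
where $R=\mathbb P_M(Z_t\hat e_t)-\hat A(\theta_0-\tilde\theta)-S$ obeys
$$\|R\|\le B+\tilde r\|A_1-\hat A\|+C\,\mathbb P_M\{(\hat b\|T_t\|+\tilde r^2\|T_t\|^2)\|e_t\|\}.$$
Bound $\|A_1-\hat A\|$ by (7) and (8), and use $\tilde rs_eD\le\tilde r^2s_e^2+D^2$ and $\tilde r\le2K$. We obtain
$$\mathbb E'\|R\|\le C\{\mathbb E'(B+D^2)+\hat b+\tilde r^2+1/M\}.$$
Lemmas S3 and S4 now give
$$\mathbb E(\|R\|1_{\mathcal E_1})\le C\varrho.\tag{11}$$

Projection does not increase the error, and the projected error is at most $2K+1$. Equations (7) and (9)–(11) thus yield
$$\mathbb E(\|\hat\theta-\theta_0\|1_{\mathcal E})\le C(M^{-1/2}+\varrho).$$
This is the first claim. The second follows from $P(\mathcal E^c)\le2e^{-c\nu}$. ∎

### S5 Proof of Theorem 3.2

**Part (i).** We may assume $r_n<1$. Then $nr_n^d\ge1$, and the choice of $\nu$ gives
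$$M\ge Nr_n^d,\qquad b\le C\{r_n+(\nu_1/n)^{1/d}\}.$$
Since $Nr_n^{2+d}\ge1$, we have $M^{-1/2}\le r_n$. It remains to check that $\zeta\le Cr_n$.

- In Model A, $\zeta=\kappa/m=\xi_n$.
- In Model B, $\zeta\le\kappa/(Nr_n^d)\le r_n$, because $r_n^{1+d}\ge\kappa/N$.
- In Model C we have $\delta\le2$, and
$$\kappa/N\le\delta^{2+d},\qquad \delta^2\le C\delta^{(4+d)/(2+d)}\le C(\xi_n+n^{-1/d}).\tag{12}$$
Hence $\delta^2\le Cr_n$ and $\delta^2\kappa/M\le\delta^{4+d}/r_n^d\le Cr_n^2$.

For the probability bound, choose $\nu_1$ with $2e^{-c\nu_1}\le\epsilon/2$, and apply Markov's inequality to Theorem 3.1. The case $n<\nu_1$ is trivial, since $r_n\ge n^{-1/d}$. For the expectation bound, the stated $\nu_1$ gives $e^{-c\nu}\le C/n\le Cr_n$.

**Part (ii).** Take $p_t=1$. Any further treatments can be independent standard normal variables with zero effect. Let $X$ be uniform on the cube and put $p=p_w-1$. Let $W=(1,\tilde W)$ with $\tilde W\sim\mathcal N(0,I_p)$, and let $e$ and $\varepsilon$ be standard normal. Take $\tilde W$, $e$ and $\varepsilon$ independent of each other, of $X$, and across visits. Note that $P(\|X-x_0\|\le r)\le(2r)^d$, that $\kappa\le Ck\log p$, and that $p\to\infty$. Constants in this part may depend on $\eta$.

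We treat the three terms of $r_n$ in turn, each truncated at one. For each, we construct two laws in the model, or two mixtures of such laws, whose total variation distance is at most $1/3$. Their values of $\theta_0$ differ by a constant multiple of that term. Le Cam's two-point argument then proves the claim.

*The first two terms.* Let $T=e$ and $V=\varepsilon$. Compare $\theta^\star=0$ with $\theta^\star(x)=(r-\|x-x_0\|)_+$. The Kullback–Leibler divergence is at most $CNr^{2+d}$, so by Pinsker's inequality we can take $r=cN^{-1/(2+d)}$. The two samples can also be coupled to agree unless some $X_i$ is within $r$ of $x_0$. That event has probability at most $3n(2r)^d$, so we can also take $r=cn^{-1/d}$.

*A hidden confounder direction.* Let $\alpha$ and $\gamma$ be functions of $X$ with values in $[0,1]$. For a $k$-subset $J\subset\{1,\dots,p\}$, let $u_J=k^{-1/2}1_J$. Define the laws $P_J^\pm$ by
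$$T=\alpha\,u_J^\top\tilde W+e,\qquad Y=\mp\frac{\alpha\gamma}{1+\alpha^2}\,T\pm\gamma\,u_J^\top\tilde W+\varepsilon.\tag{13}$$
Given $X$, the variables $T$ and $Y$ are independent and centred normal, with variances $1+\alpha^2$ and $1+\gamma^2/(1+\alpha^2)$. This holds for both signs and all $J$. Let $P_0$ have this law of $(X,T,Y)$, with $\tilde W$ independent of it.

Fix a sign and a value of $X$, and put $v=\alpha^2+\gamma^2$ and $\varsigma^2=v/(1+v)$. Under $P_J^\pm$, the conditional law of $u_J^\top\tilde W$ given $(T,Y)$ is $\mathcal N(\varsigma U,1-\varsigma^2)$. Here $U$ is a standard normal function of $(T,Y)$ that does not depend on $J$. The part of $\tilde W$ orthogonal to $u_J$ is standard normal and independent of $(u_J^\top\tilde W,T,Y)$. By Mehler's formula, the likelihood ratio of one visit with respect to $P_0$ is
$$\Lambda_J=\sum_{l\ge0}\varsigma^l\,\mathrm{He}_l(u_J^\top\tilde W)\,\mathrm{He}_l(U),$$
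where the $\mathrm{He}_l$ are the orthonormal Hermite polynomials. With $z=|J\cap J'|/k\in[0,1]$, it follows that
$$\mathbb E_0(\Lambda_J\Lambda_{J'}\mid X)=\sum_{l\ge0}\varsigma^{2l}z^l\le1+zv\le e^{zv}.$$

Now consider a set of visits that share a uniformly drawn $J$, and suppose their values of $v$ sum to at most $(k\log p)/6$. Given the modifiers, the $\chi^2$ divergence of this mixture from $P_0$ satisfies
$$1+\chi^2\le\mathbb E\,p^{|J\cap J'|/6}\le(1+kp^{-5/6})^k\le\exp(k^2p^{-5/6}).\tag{14}$$
The middle step uses Hoeffding (1963, Theorem 4): the expectation of a convex function of a sum sampled without replacement is at most its value with replacement.

Suppose all subjects share $J$, and that
$$3N\,\mathbb E(\alpha^2+\gamma^2)\le(k\log p)/60.\tag{15}$$
By Markov's inequality, the condition for (14) holds with probability at least $0.9$ over the modifiers. Since $k^2\le p^{2/3}$, the right side of (14) tends to one. The two mixtures are thus within $0.1+o(1)$ of each other in total variation. Put $y=\min(1,\kappa/N)$.

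*Model C.* Take $r_0=cy^{1/(2+d)}$ and $r=r_0^{(4+d)/(2+d)}\le r_0$, and set
$$\alpha(x)=(r_0-\|x-x_0\|)_+,\qquad \gamma(x)=(r-\|x-x_0\|)_+/r_0.$$
Both $\mathbb E\alpha^2$ and $\mathbb E\gamma^2$ are at most $2^dr_0^{2+d}$, so (15) holds for small $c$. The treatment coefficient $\alpha u_J$ is $k$-sparse and 1-Lipschitz. The effect in (13) is Lipschitz with constant at most $r/r_0+1\le2$. The laws therefore belong to Model C. Their effects at $x_0$ differ by $2r/(1+r_0^2)\ge r\asymp y^{(4+d)/(2+d)^2}$.

*Model B.* Take $r=cy^{1/(1+d)}$ and $\alpha=\gamma=(r-\|x-x_0\|)_+/\sqrt r$. Then $\mathbb E\alpha^2\le2^dr^{1+d}$, so (15) holds. Let the recorded confounders be $(1,\alpha(X)\tilde W)$. They are a function of the data in (13), so the total variation bound is preserved. With respect to them, the treatment coefficient is the constant vector $u_J$, and the effect is 2-Lipschitz. The laws therefore belong to Model B. Their effects at $x_0$ differ by $2r/(1+r)\ge r$.

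*Model A.* Take constants $\alpha^2=\gamma^2=c\min(1,\kappa/m)$ with $2m\alpha^2\le(k\log p)/6$. Draw $J$ independently for each subject. Both resulting laws belong to Model A. Applying (14) to each subject gives
$$1+\chi^2\le\exp(3nk^2p^{-5/6})\le\exp(3p^{-1/6})\to1.$$
The two effects differ by $2\alpha^2/(1+\alpha^2)\ge\alpha^2$. ∎

### S6 Proof of Theorem 3.3

We have $M\ge\nu\ge G\to\infty$ and $\sqrt M\varrho\to0$. Hence $P(\mathcal E)\to1$, and (11) gives $\sqrt MR=o_p(1)$. The quantities $D$, $\hat b$ and $\tilde r$ are $o_p(1)$, and the final projection is inactive with probability tending to one.

*The leading term.* Write $\sqrt MS=G^{-1/2}\sum_{g=1}^GS_g$, where $S_g$ is $(G/M)^{1/2}$ times the sum of $Z_t^\circ e_t$ over bag $g$. The weights restart in each bag, so under $\mathbb E'$ the $S_g$ are independent. Each is a centred martingale sum, and Burkholder's inequality gives $\mathbb E'\|S_g\|^4\le C$. The conditional covariance of $\sqrt MS$ is
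$$\Omega=\mathbb E'\,\mathbb P_M(Z_t^{\circ2}e_te_t^\top)=\mathbb E'\,\mathbb P_M(Z_t^{\circ2}\Sigma_t).$$
Whichever level is chosen, $|Z_t^\circ|\ge F(-K)$ when $|V_t|\le K$. Assumptions 1 and 2 therefore give $cI\preceq\Omega\preceq CI$.

*The sandwich.* Likewise, $\bar A=\mathbb E'A$ satisfies $cI\preceq\bar A\preceq CI$. The matrix $A$ is an average of $\nu$ conditionally independent bounded subject-level terms. With (7) and (8), this gives $\hat A-\bar A=o_p(1)$.

Next, $|Z_t^2-Z_t^{\circ2}|\le C(\hat b+\tilde r)\|T_t\|$. Hence
$$\|\hat\Omega-\mathbb P_M(Z_t^{\circ2}e_te_t^\top)\|\le C(s_eD+D^2)+C(\hat b+\tilde r)\,\mathbb P_M(\|T_t\|\|e_t\|^2)=o_p(1).$$
The average $\mathbb P_M(Z_t^{\circ2}e_te_t^\top)$ is a mean of $G$ conditionally independent bag-level terms with bounded second moments. So $\hat\Omega-\Omega=o_p(1)$.

By (10), we now have
$$\sqrt Ma^\top(\hat\theta-\theta_0)=G^{-1/2}\sum_ga^\top\bar A^{-1}S_g+o_p(1),\qquad M\hat\sigma^2(a)=a^\top\bar A^{-1}\Omega\bar A^{-1}a+o_p(1).$$
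The Berry–Esseen theorem, applied conditionally, puts the standardized sum within $CG^{-1/2}$ of the standard normal law in Kolmogorov distance. This proves the first two claims.

*Choice of tuning.* Suppose $n^{-1/d}+\xi_n=o(N^{-1/(2+d)})$. Then $nN^{-d/(2+d)}\to\infty$. Take $\nu\sim\epsilon_nnN^{-d/(2+d)}$, with $\epsilon_n\to0$ slowly enough that $\nu\to\infty$. Then
$$M\sim\epsilon_nN^{2/(2+d)},\qquad \sqrt Mb\sim\epsilon_n^{1/2+1/d}\to0.$$
It remains to check that $\sqrt M\zeta\to0$.

- In Model A, $\sqrt M\zeta=\sqrt M\xi_n\to0$.
- In Model B, $\kappa=o(N^{1/(2+d)})$. Thus $\sqrt M\zeta=G\kappa/\sqrt M\to0$ if $G$ and $1/\epsilon_n$ diverge slowly enough.
- In Model C, (12) gives $\sqrt M\delta^2\to0$ and $\kappa\delta^2\le N\delta^{4+d}\to0$. Thus $\sqrt M\zeta=\sqrt M\delta^2+\delta\sqrt{G\kappa}\to0$ if $G$ diverges slowly enough.

In the last two cases take $G=o(\nu)$. Rounding $\nu$ to a multiple of $G$ then changes none of these limits. ∎
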